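# Testing Decomposable Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a distribution on $\{0,\dots,n\}$ *$m$-decomposable* if it is the law of a sum of $m$ independent integer variables, none of which takes a single value with probability above $1-\rho$. The case $m=n$ gives the Poisson Binomial distributions with parameters in $[\rho,1-\rho]$. Acharya and Daskalakis showed that Poisson Binomial distributions can be tested from about $n^{1/4}$ samples, and we determine how far this result extends. For $2\le m\le n$, $1/m\le\rho\le 1/2$ and $e^{-n^{1/100}}\le\epsilon\le\epsilon_0$, the sample complexity of testing $m$-decomposability is
$$\frac1{\epsilon^2}\left(n^{1/4}+\sqrt{n-m}+\frac{n-m}{\sqrt{\rho m}}\right)$$
up to factors polylogarithmic in $n/\epsilon$. In particular, testing for two summands requires $\Omega(n/\log n)$ samples. When $\rho m$ is large and $m\le n/4$, the lower bound survives any constant-factor gap in the number of summands, for a constant $\epsilon$ that depends on the gap.

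## 1 Introduction

Given samples of a count in $\{0,\dots,n\}$, can one tell whether it is the total of $m$ independent contributions? The count might be the number of defaults among $n$ loans. The loans need not be mutually independent, but they may fall into $m$ independent groups of unknown sizes.

Nearly constant summands should not count, since adding one barely changes a distribution. We call an integer random variable *$\rho$-spread* if none of its values has probability above $1-\rho$. Let $\mathcal D_{n,m,\rho}$ be the set of distributions on $\{0,\dots,n\}$ that are laws of sums of $m$ independent $\rho$-spread variables. Throughout the paper,
$$2\le m\le n\qquad\text{and}\qquad 1/m\le\rho\le 1/2 .$$

**DecomposabilityTesting:** Given $\epsilon>0$ and samples from an unknown $P$ on $\{0,\dots,n\}$, distinguish $P\in\mathcal D_{n,m,\rho}$ from $d_{TV}(P,\mathcal D_{n,m,\rho})>\epsilon$, with success probability at least $2/3$.

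When $m=n$, every summand is a shifted Bernoulli variable. The class then consists of the Poisson Binomial distributions (PBDs) with parameters in $[\rho,1-\rho]$. Acharya and Daskalakis [AD15] tested PBDs with $O(n^{1/4})$ samples for constant $\epsilon$, and proved that this exponent is optimal. Their bound is the square root of the effective support, which is also the cost of testing identity to one Binomial distribution. What can still be improved is the scope of the result: how much independence does this square-root law need?

General tools leave a quadratic gap. Learning $P$ outright takes $O(n/\epsilon^2)$ samples. A reduction from identity testing cannot prove a lower bound above $\sqrt n/\epsilon^2$. We close the gap up to logarithmic factors. Define
$$B=n^{1/4}+\sqrt{n-m}+\frac{n-m}{\sqrt{\rho m}}.$$

**Theorem 1.** *There is an absolute constant $\epsilon_0>0$ such that, for $e^{-n^{1/100}}\le\epsilon\le\epsilon_0$, every algorithm for DecomposabilityTesting uses*
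$$\Omega\left(\frac{B}{\epsilon^2\,\log^3 n\,\log^9(1/\epsilon)}\right)$$
*samples. For fixed $\epsilon\le\epsilon_0$, it uses $\Omega(B/\log n)$ samples.*

The proof is in Section 3. Section 4 gives a nearly matching tester, for which we make no claim about running time.

**Theorem 2.** *For $0<\epsilon\le\epsilon_0$, DecomposabilityTesting can be solved with*
$$O\left(\frac{(n^{1/4}+\sqrt{n-m})\log^{1/4}(1/\epsilon)}{\epsilon^2}+\Big(1+\frac{n-m}{\sqrt{\rho m}}\Big)\frac{\log^{5/2}(n/\epsilon)}{\epsilon^2}\right)$$
*samples.*

For constant $\rho$ and $\epsilon$, there are thus three regimes.

| Number of summands | Samples, up to logarithms |
|---|---|
| $n-\sqrt n\le m\le n$ | $n^{1/4}$ |
| $n/2\le m\le n-\sqrt n$ | $\sqrt{n-m}$ |
| $2\le m\le n/2$ | $n/\sqrt m$ |

The rate of [AD15] survives the loss of about $\sqrt n$ summands, and the square-root law survives the loss of a constant fraction. After that, testing is as hard as learning a member of the class, up to logarithms. For $m\le n^{1-\Omega(1)}$, it is polynomially harder than testing identity to any one member.

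One might suspect that the difficulty comes from asking for exactly $m$ summands. It persists under large gaps.

**Theorem 3.**

*(a) There is an absolute constant $C$ with the following property. If $n\ge Cm^2$ and $\epsilon=(Cm)^{-m}$, then distinguishing $P\in\mathcal D_{n,m,\rho}$ from $d_{TV}(P,\mathcal D_{n,2,\rho})>\epsilon$ requires $\Omega(n/(m^2\log n))$ samples.*

*(b) For every $\Lambda\ge1$ there are $\epsilon,c,v_0>0$ with the following property. If $\rho m\ge v_0$ and $m\le n/4$, then distinguishing $P\in\mathcal D_{n,m,\rho}$ from $d_{TV}(P,\mathcal D_{n,\lceil m/\Lambda\rceil,\rho})>\epsilon$ requires $cn/(\sqrt{\rho m}\,\log n)$ samples.*

For example, at a sufficiently small constant $\epsilon$, one needs $\Omega(n/\log n)$ samples to tell a sum of a hundred spread variables from a distribution that is far from every sum of two.

### 1.1 Related work and our approach

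The closest results concern summands with a common bounded range. For sums of $n$ variables on $\{0,\dots,k-1\}$, Canonne, Diakonikolas and Stewart [CDS18] gave a tester with $\tilde O((kn^{1/4}+k^2)/\epsilon^2)$ samples. For $k=2$ their tester improves the dependence on $\epsilon$ in [AD15]. Canonne, Diakonikolas, Gouleakis and Rubinfeld [CDGR16] proved a lower bound of $\Omega(k^{1/2}n^{1/4}/\epsilon^2)$ for that problem, again the square root of the effective support.

Gouriéroux and Lu [GL26] relate decompositions of a count to the number of independent groups behind it. They derive tests for groups of size at most two, calibrated as the sample size tends to infinity. Bausch and Cubitt [BC16] study the computational complexity of decomposing an explicitly given distribution. Chen et al. [CNRSZ24] prove query lower bounds for testing sumsets. We know of no earlier finite-sample bounds for the present problem at general $m$, beyond the generic ones above.

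**Our approach.** The hard instances are built from $Y+R$, where $R\sim\mathrm{Binomial}(m-1,\rho)$ and $Y$ uses all the remaining range. Most of the mass of $Y$ lies at its two endpoints, which we call *anchors*. The rest is divided among roughly $(n-m)/\sqrt{\rho m}$ blocks. In a far instance, some blocks of $Y$ receive negative weights, but their convolutions with $R$ remain nonnegative.

The difficulty is to exclude every *other* decomposition, since summands may have arbitrary ranges and shapes. We proceed in three steps.

1. In any nearby sum, a single summand must jump between the anchors. The remaining summands are therefore concentrated on a short interval.
2. Among concentrated $\rho$-spread variables, a Bernoulli variable maximizes the modulus of the characteristic function at low frequencies. The remaining summands therefore blur at least as much as $R$ does.
3. This gives one linear inequality per block. Moment matching makes violations of these inequalities hard to detect.

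The first two steps are in the tradition of stability theorems for decompositions [LO77]. Our errors are linear in the total variation distance, which preserves the factor $1/\epsilon^2$.

The statistical tools are known. The third step follows Valiant and Valiant [VV11], Wu and Yang [WY19], and especially the bigness lower bound of Aliakbarpour et al. [AGPRY19]. See [CDKL22, CKZ23] for related lower bounds for structured classes. Our tester combines Fourier learning [DKS16, CDS18] with an identity test that tolerates small $\ell_2$ error [AD15, DKW18].

## 2 Preliminaries

Write $r=n-m$, $s=r+\sqrt n$ and $L=\log(1/\epsilon)$, so that $B=\Theta(\sqrt s+r/\sqrt{\rho m})$. Constants are absolute unless stated otherwise, and $\epsilon_0$ is sufficiently small.

We identify a random variable with its mass function when convenient. We write $*$ for convolution, $\delta_x$ for a point mass, and $\|\cdot\|$ for the $\ell_1$ norm. We also write $\langle F,N\rangle=\sum_xF(x)N(x)$ and $\chi_X(\theta)=\mathbb E e^{i\theta X}$.

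We use four standard facts.

* If $X'$ is an independent copy of $X$, then
$$|\chi_X(\theta)|^2=1-2\,\mathbb E\sin^2\big(\theta(X-X')/2\big).\tag{1}$$
* If $X$ is $\rho$-spread, then $\Pr[X\ne X']\ge2\rho(1-\rho)$.
* A sum of independent Bernoulli variables with total variance $v$ satisfies $|\chi(\theta)|\le e^{-2v\theta^2/\pi^2}$ for $|\theta|\le\pi$.
* For independent symmetric variables $U_j$, Lévy's inequality [LT91, Proposition 2.3] states that $\Pr[\max_j|U_j|>u]\le2\Pr[|\sum_jU_j|>u]$.

In a member of $\mathcal D_{n,m,\rho}$, the ranges of the summands are positive integers with sum at most $n$. Hence at most $r$ summands are not shifted Bernoulli variables, and their total range is at most $2r$.

The next two lemmas give the form of moment matching that we need. Fix $\ell=\lceil\log_2(10n)\rceil$.

**Lemma 4.** *There are probability measures $\nu_{\rm yes}$ on $[1,2+2\ell^2]$ and $\nu_{\rm no}$ on $\{-1\}\cup[1,2+2\ell^2]$ whose first $\ell$ moments agree. Both satisfy $\mathbb E|y|=O(1)$, and $\nu_{\rm no}(\{-1\})=\Omega(1)$.*

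*Proof.* For $0\le j\le\ell$, let $y_j=2+\ell^2(1-\cos(j\pi/\ell))$. Then $y_j\ge2+2j^2$ and $y_1\ge6$. Let $e_j=(-1)^j$, halved for $j\in\{0,\ell\}$. By discrete orthogonality of cosines, $\sum_je_jp(y_j)=0$ for every polynomial $p$ of degree less than $\ell$.

Define a signed measure $\Delta$ by
$$\int p\,d\Delta=\sum_j\frac{e_j}{y_j^2-1}\Big(p(y_j)-\frac{y_j+1}2\,p(1)+\frac{y_j-1}2\,p(-1)\Big).$$
For a polynomial $p$, the bracket is a polynomial in $y_j$ divisible by $y_j^2-1$. So $\Delta$ annihilates polynomials of degree at most $\ell$. The growth of $y_j$ gives $\int(1+|y|)\,d|\Delta|=O(1)$. By the alternating series bound,
$$\Delta(\{-1\})=\frac12\sum_j\frac{e_j}{y_j+1}\ge\frac12\Big(\frac16-\frac17\Big).$$
Take $\nu_{\rm no}$ and $\nu_{\rm yes}$ to be the normalized positive and negative parts of $\Delta$. ∎

**Lemma 5.** *Let $D\le n$. Suppose $f_y=f+\sum_{a=1}^Dy_ag_a$ is a nonnegative vector of mass at least $1$ for every $y\in[-1,2+2\ell^2]^D$. Suppose also that $\sum_xg_a(x)^2/f_y(x)\le\kappa$ whenever $y_a=\ell^2$.*

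*Consider a testing problem in which $f_y/\|f_y\|$ is a yes-instance with probability at least $0.95$ under $\nu_{\rm yes}^{\otimes D}$, and a no-instance with probability at least $0.95$ under $\nu_{\rm no}^{\otimes D}$. This problem requires $\Omega(1/(\kappa\ell^3))$ samples.*

*Proof.* Suppose $k$ samples suffice, and put $M=200k$. Independent counts $\mathrm{Poi}(Mf_y(x))$ supply $k$ samples with probability at least $0.99$. So the laws of these counts under the two priors are at total variation distance more than $0.2$.

Change the prior one coordinate $a$ at a time, conditioning on the other coordinates. Let $\mathcal L_u$ be the likelihood ratio of $y_a=\ell^2+u$ to $y_a=\ell^2$, where $|u|\le2\ell^2$. For Poisson counts, $\mathbb E\,\mathcal L_u\mathcal L_{u'}=\exp(M\kappa'uu')$, where $\kappa'=\sum_xg_a(x)^2/f_y(x)\le\kappa$.

Expand the exponential and integrate in $u$ and $u'$ against the difference of the priors. Terms of order at most $\ell$ vanish. By Cauchy–Schwarz, one change moves the law of the counts by at most
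$$\Big(\sum_{j>\ell}\frac{(4M\kappa\ell^4)^j}{j!}\Big)^{1/2}.$$
If $4M\kappa\ell^4\le\ell/11$, this is at most $2^{-\ell}$. The total distance is then at most $D2^{-\ell}\le0.1$, a contradiction. ∎

## 3 Lower Bound

Let $R\sim\mathrm{Binomial}(m-1,\rho)$ have mean $\mu$ and variance $\sigma^2$. Then $\rho m/4\le\sigma^2\le\rho m$, so $\sigma\ge1/2$. Put $R_0=R-\mu$ and $K=r+1$.

The construction uses a width $W\ge\max(1,\sigma)$ and an integer period $T$ satisfying
$$\Pr[|R_0|>W]\le\epsilon^2,\qquad T\ge100W,\qquad K\ge C_0T,\tag{2}$$
where $C_0$ is a large constant. Set $\theta=2\pi/T$ and $b=|1-\rho+\rho e^{i\theta}|$. Since $R_0$ has mean zero,
$$|\chi_{R_0}(j\theta)-1|\le2\theta^2\sigma^2<0.01\quad\text{for }|j|\le2.\tag{3}$$
Also $|\chi_{R_0}(\theta)|=b^{m-1}$.

### 3.1 Decompositions of an anchored distribution

Let $\gamma=1/30000$, and let $\bar R$ be $R_0$ conditioned on $|R_0|\le W$.

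**Definition 6.** A random variable is *$\eta$-anchored* if its law is within total variation distance $\eta$ of a mixture
$$p\cdot\mathrm{law}(\bar R)+p\cdot\mathrm{law}(K+\bar R)+(1-2p)\,G,$$
where $p\ge1/2-\gamma$ and $G$ is a distribution on $[K/3,2K/3]$.

**Lemma 7.** *Let $2\le m'\le m$ and $\epsilon\le\eta\le\gamma$. Let $S=X_1+\dots+X_{m'}$ be $\eta$-anchored, where the $X_j$ are independent translates of $\rho$-spread integer variables. Then $S=X+Z$, where $X$ is a translate of one summand, $Z$ is a translate of the sum of the others, and:*

*(a) $\Pr[|Z|>4W]\le3\eta$;*

*(b) $|\chi_Z(\theta)|\le b^{m'-1}+O(\eta)$;*

*(c) there is a variable $A$, independent of $Z$, with $d_{TV}(A+Z,R_0)=O(\eta)$.*

*Proof.* **Step 1: one summand carries the jump.** Let $I=[-W,W]$, $J=I\cup(I+K)$ and $\alpha=0.01$. Then $\Pr[S\notin J]\le3\gamma=\alpha^2$. Call a variable *narrow* if it lies in some translate of $I$ with probability at least $1-2\alpha$.

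We claim that if $S=U+V$ with $U,V$ independent, then $U$ or $V$ is narrow. Averaging over $V$ shows that $U$ lies in some translate of $J$ with probability at least $1-\alpha^2$. Let $p_0,p_1$ be its masses on the lower and upper intervals of that translate. Define $q_0,q_1$ for $V$ in the same way.

The events "both lower" and "both upper" put $S$ in two intervals at distance $2K-4W$. This exceeds the diameter of $J$, so one of them misses $J$. Thus $\min(p_0q_0,p_1q_1)\le\alpha^2$. One of the four masses is then at most $\alpha$, which proves the claim.

The empty sum is narrow. The full sum is not, since it has mass at least $0.49$ on each of $I$ and $I+K$. Let $i$ be the first index for which $X_1+\dots+X_i$ is not narrow. Both $\sum_{j<i}X_j$ and $\sum_{j>i}X_j$ are narrow. So a translate $Z$ of their sum satisfies $\Pr[|Z|\le2W]\ge0.96$. Put $X=S-Z$.

**Step 2: the other summands are concentrated.** By Step 1, the events $X\le3W$ and $X\ge K-3W$ each have probability at least $1/3$. By independence,
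$$\tfrac13\Pr[|Z|>4W]\le\Pr\big[S\notin[-W,K+W]\big]\le\eta.$$
This proves (a).

**Step 3: comparison with Bernoulli variables.** For $j\ne i$, let $\eta_j=\Pr[|X_j-X_j'|>8W]$. Lévy's inequality and (a) give $1-\prod_j(1-\eta_j)\le12\eta$. Hence $\sum_j\eta_j=O(\eta)$.

For integers $u$ with $1\le|u|\le8W$, we have $\sin^2(\theta u/2)\ge\sin^2(\theta/2)$. So (1) yields
$$|\chi_{X_j}(\theta)|^2\le1-2\big(2\rho(1-\rho)-\eta_j\big)\sin^2(\theta/2)\le b^2+2\eta_j.$$
Each factor $|\chi_{X_j}(\theta)|^2$ is at most $1$, so $|\chi_Z(\theta)|^2\le b^{2(m'-1)}+O(\eta)$. By (3), $b^{m'-1}\ge0.99$, and taking square roots gives (b).

**Step 4: the lower anchor.** Except with probability $O(\eta)$, we have $|Z|\le4W$ and $S\notin(W,K/3)$. In that case the events $X\le K/6$ and $S\le K/6$ coincide. Both events have probability at least $1/3$.

Let $A$ be $X$ conditioned on $X\le K/6$. Conditioned on this event, $S$ has the law of $A+Z$. Conditioned on $S\le K/6$, it is $O(\eta)$-close to $\bar R$, and hence to $R_0$. This proves (c). ∎

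### 3.2 From one block to many

The next lemma reduces the lower bound to finding one block $N$ and one function $F$ that exposes it.

**Lemma 8.** *Assume (2), and let $2\le m'\le m$. Suppose $h_+$, $h_-$ and $F$ satisfy the following conditions.*

*(i) Each of $h_\pm$ is a nonnegative measure on the integers in $[-K/3,K/3]$. Its total mass is at most $1$, and its mass outside $[-T/4,T/4]$ is at most $\epsilon$. The measure $N=R_0*(h_+-h_-)$ is nonnegative.*

*(ii) The function $F:\mathbb R\to[-5,5]$ has period $T$ and is nonnegative on $[T/4,3T/4]$.*

*(iii) For every $\eta$ and $Z$ as in Lemma 7, and every real $x$, we have $\mathbb EF(x+Z)\ge-O(\eta)$.*

*(iv) $\langle F,N\rangle\le-C_1\epsilon$, for a sufficiently large constant $C_1$.*

*Then distinguishing $P\in\mathcal D_{n,m,\rho}$ from $d_{TV}(P,\mathcal D_{n,m',\rho})>\epsilon$ requires $\Omega(K/(T\kappa_0\ell^3))$ samples, where*
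$$\kappa_0=\sum_x\frac{(R*h_-)(x)^2}{\big(R*(h_++\ell^2h_-)\big)(x)}\le\frac1{\ell^2}.$$

*Proof.* Let $a$ range over the $D=\Theta(K/T)$ integers with $aT\in[0.4K,0.6K]$. For a small constant $\gamma'$, put
$$Y_y=\frac{\delta_0+\delta_K}2+\frac{\gamma'}D\sum_a\delta_{aT}*(h_++y_ah_-),\qquad f_y=R*Y_y.$$
By (i), each block of $f_y$ is nonnegative when $y_a\ge-1$. So $f_y$ is a nonnegative measure on $\{0,\dots,n\}$ of mass at least $1$. It satisfies the bound in Lemma 5 with $\kappa=\gamma'\kappa_0/D$. It remains to classify $P_y=f_y/\|f_y\|$.

By Markov's inequality, we can choose $\gamma'$ so that, under either prior,
$$\frac{\gamma'}D\sum_a(1+|y_a|)\le\gamma\tag{4}$$
with probability at least $0.99$. Assume (4) from now on.

*Yes-instances.* Under $\nu_{\rm yes}$, the measure $Y_y$ is nonnegative. After normalization, its atoms are at most $1/2$. Hence $P_y\in\mathcal D_{n,m,\rho}$.

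*No-instances.* Under $\nu_{\rm no}$, the set $\mathcal N=\{a:y_a=-1\}$ has size $\Omega(D)$ with probability at least $0.99$, because $C_0$ is large. Partition $\mathbb R$ into the cells $[aT-T/2,aT+T/2)$, $a\in\mathbb Z$. Let $\Phi$ equal $F$ on the cells indexed by $\mathcal N$, and $0$ elsewhere.

Shift all distributions by $-\mu$. Block $a$ then has mass at most $2\epsilon\gamma'(1+|y_a|)/D$ outside its own cell. By (4), $P_y$ is $O(\epsilon)$-anchored, and
$$\mathbb E_{P_y}\Phi=\frac{\gamma'|\mathcal N|}{D\|f_y\|}\langle F,N\rangle+O(\epsilon)\le-\Omega(C_1\epsilon)+O(\epsilon).\tag{5}$$

Suppose a sum $S$ of $m'$ independent spread variables, shifted in the same way, is within distance $\epsilon$ of $P_y$. Apply Lemma 7 with $\eta=O(\epsilon)$, and condition on $X=x$. Except with probability $O(\epsilon)$, the value $x+Z$ lies in the window $[x-4W,x+4W]$. There are two cases.

* If the window lies in one cell, then $\Phi$ equals $F$ or $0$ throughout it. By (iii), $\mathbb E\Phi(x+Z)\ge-O(\epsilon)$.
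* Otherwise the window lies within $8W\le T/4$ of a cell boundary. By (ii), $\Phi\ge0$ throughout it, and the same bound holds.

So $\mathbb E\Phi(S)\ge-O(\epsilon)$. Since $|\Phi|\le5$, this contradicts (5) for large $C_1$. Thus $P_y$ is a no-instance, and Lemma 5 applies. ∎

### 3.3 Few summands

In this subsection, take $W=C\sigma L$ and $T=\lceil100W\rceil$. For a suitable constant $C$, Bernstein's inequality gives the first condition in (2).

**Lemma 9.** *If $r/\sqrt{\rho m}$ is at least a sufficiently large constant times $L$, then DecomposabilityTesting requires*
$$\Omega\left(\frac r{\sqrt{\rho m}}\Big(\frac1{\epsilon^2L^9\log^3n}+\frac1{\epsilon L^5\log n}\Big)\right)$$
*samples.*

*Proof.* The hypothesis ensures (2). We apply Lemma 8 with $m'=m$.

**The block.** Let $t=\max(1,\lfloor\sigma/10\rfloor)$, so that $t=\Theta(\sigma)$. Take
$$h_+=\tfrac12(\delta_{-t}+\delta_t),\qquad h_-=\beta\delta_0,$$
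with $\beta$ to be chosen. We claim that $R*h_+\ge c_1R$ pointwise, for a constant $c_1>0$.

Fix a mode of $R$. At points at distance at least $t$ from it, the claim follows from unimodality. If $t\ge2$, then within distance $2t$ of the mode,
$$\frac{R(x+1)}{R(x)}=\frac{\sigma^2-\rho(x-\mu)}{\sigma^2+(1-\rho)(x+1-\mu)}=1+O(1/\sigma),$$
which handles the remaining points. If $t=1$, only the mode remains. One of its neighbors has at least $1/20$ of its mass. Otherwise log-concavity would give $\sigma^2\le2\sum_{j\ge1}j^220^{-j}<1/4$.

Thus (i) holds for $\beta\le c_1$, and $\kappa_0\le\beta^2/(c_1+\beta\ell^2)$.

**The function.** Write
$$H(x)=(\cos\theta x-\cos\theta t)^2=\sum_{|j|\le2}a_je^{ij\theta x},\qquad F(x)=\sum_{|j|\le2}\frac{a_je^{ij\theta x}}{\chi_{R_0}(j\theta)}.$$
Then $F$ is real and $\mathbb EF(x+R_0)=H(x)\ge0$. Since $\sum|a_j|\le4$, inequality (3) gives $|F-H|\le0.05$. On $[T/4,3T/4]$ we have $H\ge\cos^2\theta t\ge0.99$. This proves (ii).

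For (iii), Lemma 7(c) gives $\chi_A\chi_Z=\chi_{R_0}+O(\eta)$. Lemma 7(b) gives $|\chi_Z(\theta)|\le|\chi_{R_0}(\theta)|+O(\eta)$. Together they imply $|\chi_A(\theta)|\ge1-O(\eta)$.

Choose a real $x_0$ for which $\chi_{A-x_0}(\theta)$ is real and positive. It then equals $1-O(\eta)$. The identity $|e^{2iu}-2e^{iu}+1|=2(1-\cos u)$ shows that also $\chi_{A-x_0}(2\theta)=1+O(\eta)$. Therefore $\chi_{Z+x_0}(j\theta)=\chi_{R_0}(j\theta)+O(\eta)$ for $|j|\le2$, and
$$\mathbb EF(x+Z)=H(x-x_0)+O(\eta)\ge-O(\eta).$$

Finally, $H(\pm t)=0$, so
$$\langle F,N\rangle=-\beta H(0)=-\Theta(\beta\theta^4t^4)=-\Theta(\beta/L^4).$$
Condition (iv) holds when $\beta$ is a large constant times $\epsilon L^4$. This is at most $c_1$ for $\epsilon\le\epsilon_0$. Lemma 8 now gives the bound
$$\Omega\Big(\frac r{\sigma L}\Big(\frac1{\beta^2\ell^3}+\frac1{\beta\ell}\Big)\Big).\qquad∎$$

### 3.4 Many summands

For the square-root term, we use random local perturbations, as in [Pan08, AD15]. Members of our class need not be unimodal, so we prove farness through the Fourier transform.

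**Lemma 10.** *Let $e^{-n^{1/100}}\le\epsilon\le\epsilon_0$, and let $c_0$ be a small constant. If $r\le\max(c_0\sqrt n,\rho m)$, then DecomposabilityTesting requires $\Omega(\sqrt s/\epsilon^2)$ samples.*

*Proof.* The hypotheses imply that $n$ is large and $m\ge2n/3$. Let
$$P_0=\mathrm{Binomial}(m-1,\tfrac12)*\mathrm{Uniform}\{0,\dots,r+1\}\in\mathcal D_{n,m,\rho}.$$
Its probabilities are $O(1/s)$ everywhere. They are $\Omega(1/s)$ on an interval of $3d$ points, where $d=\Theta(s)$.

Split that interval into consecutive triples. Let $z$ equal $\pm(1,-2,1)$ on each triple, with independent uniform signs, and $0$ elsewhere. Then $P_z=P_0+(\epsilon/d)z$ is a distribution. The likelihood ratio of $k$ samples from a random $P_z$, relative to $k$ samples from $P_0$, has second moment
$$\mathbb E_{z,z'}\Big(1+\frac{\epsilon^2}{d^2}\sum_x\frac{z(x)z'(x)}{P_0(x)}\Big)^k\le\cosh\big(O(k\epsilon^2/d)\big)^d\le e^{O(k^2\epsilon^4/d)}.$$
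So distinguishing the two requires $k=\Omega(\sqrt s/\epsilon^2)$.

It remains to show that every $P_z$ is far from the class. Suppose $Q\in\mathcal D_{n,m,\rho}$ and $d_{TV}(Q,P_z)\le\epsilon$. Then $\|Q-P_0\|\le6\epsilon$, and
$$\langle z,Q-P_0\rangle\ge6\epsilon-4\epsilon=2\epsilon.\tag{6}$$

Let $v$ be the total variance of the Bernoulli summands of $Q$. We claim that $v=\Omega(s)$.

* Suppose $r\le c_0\sqrt n$. Closeness to $P_0$ forces $\mathrm{Var}(Q)=\Omega(n)$. The other summands contribute at most $r^2\le c_0^2n$, so $v=\Omega(n)$.
* Suppose $c_0\sqrt n<r\le\rho m$. Then $v\ge(m-r)\rho/2\ge\rho m/4\ge r/4=\Omega(s)$.

Hence $|\chi_Q(\omega)|$ and $|\chi_{P_0}(\omega)|$ are at most $\epsilon/n^2$ for $\omega_0\le|\omega|\le\pi$, where $\omega_0=O(\sqrt{\log(n/\epsilon)/s})$. The Fourier transform of $z$ has modulus at most $d\min(4,\omega^2)$. By Parseval's identity,
$$|\langle z,Q-P_0\rangle|=O(\epsilon d\omega_0^3+\epsilon/n)=\epsilon\cdot O\big(s^{-1/2}\log^{3/2}(n/\epsilon)\big).$$
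Since $s\ge\sqrt n$ and $L\le n^{1/100}$, this contradicts (6). ∎

**Finishing the proof of Theorem 1.** Suppose first that $r/\sqrt{\rho m}\ge c\sqrt s$, for a small constant $c$. Since $\sqrt s\ge n^{1/4}$ and $L\le n^{1/100}$, Lemma 9 applies. Here $B=O(r/\sqrt{\rho m})$, so both claims follow.

Otherwise $B=O(\sqrt s)$, and Lemma 10 applies. Indeed, $r>\max(c_0\sqrt n,\rho m)$ would imply $r/\sqrt{\rho m}>\sqrt r=\Omega(\sqrt s)$, which is excluded for small $c$. ∎

### 3.5 Gaps in the number of summands

Both parts of Theorem 3 use Lemma 8 with $\kappa_0\le\ell^{-2}$, which gives a bound of $\Omega(K/(T\log n))$.

**Proof of Theorem 3(a).** Take $m'=2$, $W=m$ and $T=100m^2$. Then (2) holds. Put $g=8m+1$ and $\lambda=\rho/(1-\rho)\le1$.

Since $g$ is odd, the expression
$$g^{-(m-1)}\Big(\frac{1+(\lambda z)^g}{1+\lambda z}\Big)^{m-1}$$
is a polynomial in $z$. Let $h$ be its coefficient sequence, with positive and negative parts $h_\pm$. Then $\|h\|\le1$, and $h$ is supported on $[0,8m^2]$.

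The generating function of $R*h$ is $\big((1-\rho)(1+(\lambda z)^g)/g\big)^{m-1}$. So $N$ is nonnegative, its mass is at least $(2g)^{-(m-1)}$, and its atoms are $g$ apart.

Let $F=-\rho/2$ on $\mathrm{supp}(N)+T\mathbb Z$, and $F=1$ elsewhere. Conditions (i) and (ii) hold. A window of length $8W<g$ contains at most one point where $F$ is negative. The variable $Z$ has no atom above $1-\rho$, because it contains a spread summand. Hence
$$\mathbb EF(x+Z)\ge\rho-3\eta-\rho/2\ge-3\eta,$$
which is (iii). Finally, $\rho\ge1/m$ gives $\langle F,N\rangle\le-(18m)^{-m}$. This is (iv) for $\epsilon=(Cm)^{-m}$ and large $C$. ∎

**Proof of Theorem 3(b).** Take $m'=\lceil m/\Lambda\rceil$, and take $W,T$ as in Section 3.3. We construct a block $N$ whose second moment is much smaller than $\sigma^2$.

Let $\xi=1/(400\Lambda)$, and let $G$ be a standard Gaussian variable. Polynomials are dense in $L^2((1+x^2)e^{-x^2/2}dx)$. Approximating the normalized indicator of a short interval around $0$ gives a polynomial $p$ with
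$$\mathbb Ep(G)^2=1,\qquad\mathbb EG^2p(G)^2\le\xi.$$

Let $u=m-1$, and let $\pi_u$ denote the mass function of $\mathrm{Binomial}(u,\rho)$. Put $q(x)=p\big((x-2\mu)/(\sqrt2\sigma)\big)^2$. The standardized moments of $\pi_{2u}$ converge to those of $G$ as $\sigma\to\infty$, uniformly in $\rho$, since each fixed cumulant is $O(\sigma^2)$. So for large $v_0$:

* the measure $q\pi_{2u}$ has mass in $[1/2,2]$;
* its second moment about $2\mu$ is at most $4\xi\sigma^2$;
* $\|q\|_{L^2(\pi_{2u})}=O_\Lambda(1)$.

We next divide this measure by $R=\pi_u$. Let $k_j^{(u)}$ be the orthonormal Krawtchouk polynomials for $\pi_u$. The generating function of $k_j^{(u)}\pi_u$ is
$$\binom uj^{1/2}\big(\rho(1-\rho)\big)^{j/2}(z-1)^j(1-\rho+\rho z)^{u-j}.$$
Expand $q=\sum_jq_jk_j^{(2u)}$. Then
$$q\pi_{2u}=R*(\tilde q\pi_u),\qquad\text{where}\quad\tilde q=\sum_jq_j\binom{2u}j^{1/2}\binom uj^{-1/2}k_j^{(u)}.$$
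For $u\ge2\deg q$, we have $\binom{2u}j/\binom uj\le3^j$ in this sum. Hence $\|\tilde q\|_{L^2(\pi_u)}\le C_\Lambda$, where $C_\Lambda$ depends only on $\Lambda$.

Let $h$ be $\tilde q\pi_u/C_\Lambda$, translated by $-\lfloor\mu\rfloor$, and let $h_\pm$ be its positive and negative parts. Its support lies in $[-m,m]\subseteq[-K/3,K/3]$. Cauchy–Schwarz and the tail bound in (2) give the rest of (i). For large $v_0$, the measure $C_\Lambda N$ has mass at least $1/2$ and second moment about $0$ at most $9\xi\sigma^2$.

Take $F(x)=b^{m'-1}-\cos\theta x$. Condition (ii) is immediate, and (iii) follows from Lemma 7(b). For $m\ge2\Lambda$, we have $m'-1\ge u/(2\Lambda)$, and so
$$b^{m'-1}\le e^{-\theta^2\sigma^2/(\pi^2\Lambda)}\le1-\frac{\theta^2\sigma^2}{20\Lambda}.$$
Using $1-\cos\theta x\le\theta^2x^2/2$, we obtain
$$C_\Lambda\langle F,N\rangle\le-\frac{\theta^2\sigma^2}{40\Lambda}+\frac92\xi\theta^2\sigma^2\le-\frac{\theta^2\sigma^2}{80\Lambda}=-\Omega\Big(\frac1{\Lambda L^2}\Big).$$
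Thus (iv) holds once $\epsilon$ is small enough in terms of $\Lambda$.

Finally, $K\ge3n/4$ and $T=O(L\sqrt{\rho m})=O(L\sqrt n)$. Since $n\ge v_0$, increasing $v_0$ ensures $K\ge C_0T$. ∎

## 4 A Nearly Matching Tester

Let $w(Q)$ be the number of points in a shortest interval of $Q$-mass at least $1-\epsilon/100$. Put $d=1+r/\sqrt{\rho m}$. We use the normalized measure $|\cdot|$ on $[-\pi,\pi]$.

**Lemma 11.** *Let $Q\in\mathcal D_{n,m,\rho}$ and $H\ge1$, and let $\Gamma_Q=\{\omega:|\chi_Q(\omega)|>e^{-H}\}$. Then*
$$w(Q)=O(s\sqrt L)\qquad\text{and}\qquad w(Q)\,|\Gamma_Q|=O(dL\sqrt H).$$

*Proof.* Let $v$ be the total variance of the Bernoulli summands of $Q$. The other summands have total range at most $2r$. The inequalities of Hoeffding and Bernstein give
$$w(Q)\le2r+O\big(\min\{\sqrt{nL},\,(1+\sqrt v)L\}\big).$$
Also $|\Gamma_Q|\le\min\{1,O(\sqrt{H/v})\}$. It therefore suffices to prove $|\Gamma_Q|=O(\sqrt{H/(\rho m)})$.

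We use the argument behind the Kolmogorov–Rogozin inequality [Ess66]. Let $a_u=\sum_j\Pr[|X_j-X_j'|=u]$ for $u\ge1$, and let $a=\sum_ua_u\ge\rho m$. By (1), $|\chi_Q|\le e^{-\psi}$, where $\psi(\omega)=\sum_ua_u\sin^2(u\omega/2)$. By Jensen's inequality,
$$|\Gamma_Q|\le e\int e^{-\psi/H}\le e\sum_u\frac{a_u}a\int e^{-(a/H)\sin^2(u\omega/2)}=O(\sqrt{H/a}).\qquad∎$$

> **Algorithm 1: Testing decomposability**
>
> 1. Draw $k_1=Cd\log^{5/2}(n/\epsilon)/\epsilon^2$ samples. Let $\hat\chi$ be their empirical characteristic function, and put $\tau=C'\sqrt{(\log n)/k_1}$.
> 2. Among all $Q\in\mathcal D_{n,m,\rho}$ with $\sup|\chi_Q-\hat\chi|\le\tau$, choose one that minimizes $w=w(Q)$. Reject if there is none. Let $I$ be an interval attaining $w(Q)$.
> 3. Use $O(1/\epsilon)$ fresh samples to distinguish $P(I^c)\le0.11\epsilon$ from $P(I^c)\ge\epsilon/2$. Reject in the second case.
> 4. Draw $\mathrm{Poi}(k_2)$ fresh samples, where $k_2=C\sqrt w/\epsilon^2$. Let $N_x$ be the number of samples equal to $x$. Accept if and only if
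> $$U=\frac1{k_2^2}\sum_{x\in I}\frac{(N_x-k_2Q(x))^2-N_x}{Q(x)+1/w}\le\frac{\epsilon^2}4.$$

**Proof of Theorem 2.** Choose $C'$ large, and then $C$ large.

*The learning step.* The function $\hat\chi-\chi_P$ is a trigonometric polynomial of degree $n$. By Bernstein's inequality for its derivative, its supremum is at most twice its maximum over $8n$ equally spaced points. Hoeffding's inequality and a union bound give $\sup|\hat\chi-\chi_P|\le\tau$ with probability at least $0.99$.

Suppose this event holds and $P\in\mathcal D_{n,m,\rho}$. Then $P$ is a candidate in Step 2, so $w\le w(P)$. Take $H=\log(100n/\epsilon)$. Parseval's identity and Lemma 11 give
$$w\|P-Q\|_2^2\le4\tau^2\big(w(P)|\Gamma_P|+w(Q)|\Gamma_Q|\big)+4we^{-2H}\le\frac{\epsilon^2}{100}.\tag{7}$$
By Cauchy–Schwarz, the $\ell_1$ distance on $I$ is at most $\epsilon/10$. Hence $P(I^c)\le0.11\epsilon$, and Step 3 passes with probability at least $0.99$.

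These bounds also give $d_{TV}(P,Q)\le\epsilon$. So the class can be learned from $k_1$ samples, which justifies the comparison with learning in Section 1.

*The testing step.* Write $\Delta_x=P(x)-Q(x)$ and $v_x=Q(x)+1/w$. Then
$$E:=\mathbb EU=\sum_{x\in I}\Delta_x^2/v_x.$$
If (7) holds, then $E\le\epsilon^2/100$.

Suppose instead that $P$ is $\epsilon$-far from the class. If $P(I^c)\ge\epsilon/2$, Step 3 rejects with probability at least $0.99$. Otherwise $\sum_I|\Delta_x|\ge\epsilon$, because $Q$ belongs to the class. Since $\sum_Iv_x\le2$, Cauchy–Schwarz gives $E\ge\epsilon^2/2$.

For $N\sim\mathrm{Poi}(\lambda)$, the variable $(N-\lambda')^2-N$ has variance $2\lambda^2+4\lambda(\lambda-\lambda')^2$, as computed in [AD15]. Using $P(x)\le v_x+|\Delta_x|$ and $v_x\ge1/w$, we get
$$\mathrm{Var}\,U=\frac2{k_2^2}\sum_I\frac{P(x)^2}{v_x^2}+\frac4{k_2}\sum_I\frac{P(x)\Delta_x^2}{v_x^2}\le\frac{4w(1+E)}{k_2^2}+\frac{4(E+\sqrt w\,E^{3/2})}{k_2}.$$
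This is $O(1/C)\cdot(\epsilon^2+E)^2$. By Chebyshev's inequality, Step 4 answers correctly with probability at least $0.9$ in both cases.

*Sample complexity.* Since $Q$ always belongs to the class, Lemma 11 gives $k_2=O(\sqrt s\,L^{1/4}/\epsilon^2)$. Aborting when the Poisson sample size exceeds $100k_2$ adds at most $0.01$ to the error probability. The total error is below $1/3$, and the number of samples is $O(k_1+k_2)$. ∎
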